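# Buying Popularity in Lightning Creation Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Lightning creation game, users open payment channels to earn and save routing fees. They choose whom to pay by a Zipf law, with exponent $s>0$, on degree ranks. A duplicate channel shortens no route, but it improves ranks, so popularity is for sale. We ask what this implies for the degrees of stable networks. We study large networks with fixed prices and no budgets, in which senders pay at least what intermediaries earn.

One peripheral user suffices to force a heavy tail. If some user of a pure Nash equilibrium has boundedly many users within distance two, then the $k$-th largest degree is at least a constant times the demand for rank $k$, for every $k$. Stable trees other than the star require $s\le 1/2$. For sufficiently expensive channels, the power-law exponents of stable trees are exactly those in $[3,1+1/s]$. At $s=1/2$, every stable tree other than the star has the Barabási–Albert exponent $3$, apart from its two largest nodes. For every $s>0$ and sufficiently expensive channels, we also construct mixed equilibria with exponent $1+1/s$. Along the way, we show that pure equilibria have bounded diameter.

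## I. Introduction

A blockchain can record only a small number of payments per second. Payment channel networks (PCNs), such as the Lightning Network [2], move payments to two-party channels. Users without a common channel pay each other through intermediaries, who charge a fee. Since channels are costly and nobody plans the network, its shape is the outcome of a game [3], [4].

Avarikioti, Lizurej, Michalak and Yeo [1] introduced a version of this game in which demand depends on the network. Each sender ranks the other users by degree and pays the user of rank $k$ with probability proportional to $k^{-s}$. They motivate this rule by the Barabási–Albert model [5]. After examining stars, paths and circles, they single out the star as the predominant stable topology. The Lightning Network itself, however, has a degree distribution that is well fitted by a power law [6].

This raises a question: *if demand follows Zipf's law in the degree ranks, must the degrees of a stable network follow it too?* Nothing in the definition says so, because ranks ignore the sizes of the degrees.

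The link comes from another feature of [1]: a user may open several channels to the same node. The equilibrium analysis of [1] meets such duplicates only once, as a useless expense for the centre of a star. For other users they can be very profitable. A user can place itself in front of an obscure node, lift that node's rank with duplicates, and charge the payments that follow. In a stable network this must fail at every rank, so high ranks must be expensive to reach.

Let $d_1\ge\dots\ge d_n$ be the degrees, and let $H=\sum_{k<n}k^{-s}$. We say that degrees have *exponent* $1+1/\tau$ if $d_k$ decays like $k^{-\tau}$, or if the number of nodes of degree above $d$ decays like $d^{-1/\tau}$. All our results assume fixed parameters, large $n$, no budgets, and that senders pay at least what intermediaries earn. We prove the following.

- **Stability forces a heavy tail.** Every pure equilibrium with a peripheral user has $d_k=\Omega(nk^{-s}/H)$ for all $k$ (Theorem 2). The proof starts from a lemma that also bounds the diameter of every pure equilibrium by a constant (Theorem 1).
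- **Stable trees have a threshold at $s=1/2$.** For $s>1/2$, no tree other than the star is stable. For $s\le1/2$, every other stable tree has $d_k$ between $\Omega((n/k)^s)$ and $O(\sqrt{n/k})$ for $k\ge3$ (Theorem 3). Every exponent in this range occurs if channels are sufficiently expensive (Theorem 4).
- **The tail bound is tight for every $s$.** It extends to mixed equilibria in which only the numbers of duplicates are random. For odd $n$ and sufficiently expensive channels, such an equilibrium attains it (Theorem 5).

We do not determine whether *pure* equilibria with a peripheral user exist for $s>1/2$.

## II. The Model

We use the game of [1, Sections II and IV]. As in the equilibrium analysis there, all channels cost the same, deviations are unilateral, and budgets are absent.

### A. Payment channel networks

There is a set $V$ of $n$ users. A strategy of user $u$ is a finite multiset $S_u$ of other users, and $u$ opens one channel for each element. The channels form an undirected multigraph $G$.

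Two conventions about duplicates matter. Degrees count channels. Paths are sequences of nodes, so duplicates change neither distances nor numbers of shortest paths. The *share* $\sigma_u(x,y)$ is the fraction of shortest $x$–$y$ paths that have $u$ as an inner node. A *tree* is a connected network with exactly $n-1$ channels.

### B. PCN transactions

Put $z_k=k^{-s}/H$ for real $k\ge1$. The normaliser $H$ is $\Theta(n^{1-s})$ for $s<1$, $\Theta(\log n)$ for $s=1$, and $\Theta(1)$ for $s>1$. We have $z_{k+j}\ge(j+1)^{-s}z_k$, and $z_k\le1/k$ for integers $k<n$.

Each user $x$ sends one unit of payments. It ranks $V\setminus\{x\}$ by decreasing degree in $G-x$, breaking ties by a uniformly random order, and sends to $y$ the volume
$$p_{xy}=\mathbb E\,z_{\operatorname{rank}(y)}.$$
This is the rule of [1] that averages the Zipf weights over nodes of equal degree.

We define $q_y$ in the same way, but from the ranking of all $n$ nodes by degree in $G$, and write $q(A)=\sum_{y\in A}q_y$. Primes denote quantities after a deviation.

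**Lemma 1.**

(a) If $x\ne y$ are not adjacent, then $p_{xy}\ge q_y$.

(b) We have $q(V)\le2$, and $q(V\setminus\{u\})\ge2^{-s}$ for every $u$.

(c) If a user adds channels to two nodes, then $q'_y\ge4^{-s}q_y$ for every $y$.

*Proof.* Fix the tie-breaking order. In (a), deleting $x$ preserves the degree of $y$ and raises no other degree. For (b), $q(V)=1+z_n$, and any $n-1$ ranks have total weight at least $z_2+\dots+z_n\ge2^{-s}$. In (c), at most three nodes overtake $y$. ∎

### C. Utility function of a user

The revenue, fees and utility of $u$ are
$$R_u=b\sum_{x\ne y}p_{xy}\,\sigma_u(x,y),\qquad F_u=a\sum_{y\ne u}p_{uy}\,(\operatorname{dist}(u,y)-1),\qquad U_u=R_u-F_u-l\,|S_u|.$$
The utility is $-\infty$ if $G$ is disconnected.

**Standing assumptions.** The parameters $s>0$, $l>0$ and $a\ge b>0$ are fixed, and $n$ is sufficiently large. The case $a=b$ is the one in which all fees paid go to the intermediaries. Hidden constants may depend on the parameters unless we say otherwise.

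**Equilibria.** A network is *stable* if it arises from a pure Nash equilibrium. A finitely supported mixed Nash equilibrium has *fixed topology* if the same pairs of nodes are adjacent in every outcome. Pure equilibria are a special case. Every equilibrium is connected, because a user can open a channel to everybody.

The volumes $p_{uy}$ do not depend on the channels of $u$, so adding channels never raises $F_u$. Hence, if $u$ adds $t$ channels to its equilibrium strategy, then
$$\mathbb E R'_u\le\mathbb E R_u+lt.\tag{1}$$

## III. Structural Properties of Stable Networks

New channels change the ranks, and this can destroy revenue that a user already has. We therefore first find users with little to lose. We then use them to bound the diameter and the degrees.

### A. Users with small revenue

Let $B(h,r)$ be the set of nodes within distance $r$ of $h$.

**Lemma 2.** There are constants $r$ and $C_0$ such that every equilibrium with fixed topology has a node $h$ with $|B(h,r)|>n/2$. Moreover, more than $n/4$ nodes $u\in B(h,r)$ satisfy $\mathbb ER_u\le C_0$. We call these nodes *poor*.

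*Proof.* Since $\sum_u\sigma_u(x,y)=\operatorname{dist}(x,y)-1$ and $a\ge b$, we have $\sum_uR_u\le\sum_uF_u$. Choose $u$ with $\mathbb ER_u\le\mathbb EF_u$.

Fix a positive integer $j$ with $l/(j+1)<2^{-s}b/4$, and put $r=4j+2$. Let $S$ be a maximal set of nodes at pairwise distance greater than $2j$. The balls of radius $j$ around them are disjoint, and each has at least $j+1$ nodes. Thus $|S|\le n/(j+1)$. By maximality, every node is within distance $2j$ of $S$.

Let $u$ add a channel to each node of $S\setminus\{u\}$. Then $F'_u\le2ja$, so the equilibrium condition gives
$$\mathbb ER'_u\le 2ja+\frac{l\,n}{j+1}.$$
The new network has diameter at most $r$. Therefore $u$ forwards all payments between other nodes whose old distance exceeded $r$. If every ball of radius $r$ had at most $n/2$ nodes, Lemma 1(a,b) would give $R'_u\ge 2^{-s}b(n/2-1)$ in every outcome. This contradicts the choice of $j$, so $h$ exists.

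A shortest path contains at most $2r+1$ nodes of $B(h,r)$. The total revenue of this ball is thus at most $(2r+1)bn$. At most $n/4$ of its nodes have expected revenue above $C_0=4(2r+1)b$. ∎

### B. Upper bound on the diameter

As a first application, we show that all routes in a stable network are short.

**Theorem 1.** Every stable network has diameter $O(1)$.

*Proof.* Take $h$ and $r$ from Lemma 2, and put $A=B(h,2r+2)$. We may assume $A\ne V$. By Lemma 1(b), some poor node $u\ne h$ has $q_u=O(1/n)$.

We first show that $q(A)=\Omega(1)$. For $s<1$, this follows from $q(A)\ge nz_n/2$. For $s\ge1$, let $y$ have the largest degree outside $A$. Let $k$ be the number of nodes of larger degree. They all lie in $A$, so $q(A)\ge z_1+\dots+z_k$.

Suppose that $u$ adds channels to $h$ and $y$. Then $y$ has rank at most $k+3$. Its distance from each $x\in B(h,r)\setminus\{u\}$ falls from at least $r+3$ to at most $r+2$. By (1) and Lemma 1(a),
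$$b(n/2-1)z_{k+3}\le C_0+2l.$$
Thus $k\to\infty$ if $s>1$, and $k=\Omega(n/\log n)$ if $s=1$. In both cases $q(A)=\Omega(1)$.

Now let $w$ be at distance $D>8r+12$ from $h$, and suppose instead that $u$ adds channels to $h$ and $w$. At least $D/4$ nodes $x$ lie within distance $D/4$ of $w$. For each of them and each $y\in A\setminus\{u\}$,
$$\operatorname{dist}'(x,y)\le D/4+2r+4<3D/4-2r-2\le\operatorname{dist}(x,y).$$
So $u$ forwards all these payments. By (1) and Lemma 1(a,c),
$$4^{-s}b\,(D/4)\,q(A\setminus\{u\})\le C_0+2l.$$
Hence $D=O(1)$. ∎

### C. Lower bound on the degrees

Call a node *$K$-peripheral* if it and each of its neighbours have at most $K$ distinct neighbours. Let $n_d$ be the number of nodes of degree greater than $d$, and put
$$\Lambda(d)=\left(\frac{n}{Hd}\right)^{1/s}.$$
The next theorem shows that one peripheral node constrains the entire degree sequence.

**Theorem 2.** For every $K$ there is a constant $c>0$ with the following property. If an equilibrium with fixed topology has a $K$-peripheral node, then
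$$\mathbb E\,n_d\ge c\,\Lambda(d)-2\qquad\text{for all integers }d\ge1.$$
If the equilibrium is also pure, then $d_k\ge c\,nk^{-s}/H$ for all $1\le k\le n$.

*Proof.* Let $v$ be $K$-peripheral, and let $Y$ be the set of nodes at distance exactly two from $v$. Then $|Y|\le K^2$. By Lemma 2, some poor node $u$ is at distance at least three from $v$. Let $u$ add one channel to each node of $Y$ and $d+1$ channels to $v$.

Now $v$ has degree at least $d+2$. Any node besides $u$ and $v$ with such a degree had degree greater than $d$ before. Hence $q'_v\ge z_{n_d+2}$.

Consider a node $x\notin\{u,v\}$ that is not adjacent to $v$. A shortest $x$–$v$ path in $G'$ that avoids $u$ ends with $y,w,v$, where $y\in Y$ and $w$ is an old neighbour of $v$. Replacing $w$ by $u$ gives a shortest path through $u$. Each such path arises at most $K$ times, so $\sigma'_u(x,v)\ge1/(K+1)$. By (1) and Lemma 1(a),
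$$\frac{b(n-K-2)}{K+1}\;\mathbb E\,z_{n_d+2}\le C_0+l(K^2+d+1).$$
Thus $\mathbb E z_{n_d+2}=O(d/n)$. Since $z_k$ is convex in $k$, Jensen's inequality gives the first claim.

For the second claim, take $d=d_k$. Then $n_d\le k-1$, so $2^{-s}z_k\le z_{k+1}=O(d_k/n)$. ∎

So, for each fixed $K$, a stable network has at least one of two properties. Either every user is within distance one of a node with more than $K$ neighbours, or the degrees dominate Zipf's law. In particular, no large network of bounded degree is stable.

## IV. Stability of Scale-Free Topologies

We now turn to the networks that meet this bound. We first restrict the degrees of stable trees, and then construct equilibria.

### A. Degrees of stable trees

In a tree, two large nodes that are not adjacent invite a shortcut. This limits the degrees from above, while the threat of duplicates limits them from below.

**Theorem 3.** Let $G$ be a stable tree other than the star. Then $s\le1/2$, and for constants $c,C>0$,
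$$c\,(n/k)^s\le d_k\le C\,(n/k)^{1/2}\qquad\text{for all }3\le k\le n.$$
In particular, if $s=1/2$ then $d_k=\Theta(\sqrt{n/k})$ for all $k\ge3$.

*Proof.* Let $h$ be a centroid, so that every component of $G-h$ has at most $n/2$ nodes. Since $G$ is not a star, some node $v$ is at distance two from $h$. Choose a leaf $u\ne v$ and root the tree at $u$. Note that $R_u=0$.

We consider three deviations in which $u$ adds channels. In each, two other nodes are joined by only one path that avoids $u$. If some path through $u$ is no longer than that one, then $u$ has share at least $1/2$.

*First deviation.* User $u$ adds one channel to $h$ and $d_k+1$ channels to $v$. As in Theorem 2, $v$ then has rank at most $k+1$. At least $n/2-1$ nodes $x\ne u$ lie outside the component of $G-h$ containing $v$. For each of them, the path $x,\dots,h,u,v$ is as short as the tree path. Hence
$$\tfrac b2(n/2-1)z_{k+1}\le l(d_k+2),$$
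and so $d_k=\Omega(nz_k)$.

*Second deviation.* By the last bound, $d_3=\Omega(n/H)$, which tends to infinity. Among the three nodes of largest degree, some two, $x$ and $y$, are not adjacent. User $u$ adds a channel to each, after which $y$ has rank at most four. At least $d_3-2$ children of $x$ lie off the $x$–$y$ path, and $u$ has share at least $1/2$ in their payments to $y$. Hence
$$\tfrac b2(d_3-2)z_4\le2l,$$
and so $d_3=O(H)$. The two bounds on $d_3$ give $n=O(H^2)$, which forces $s\le1/2$. Consequently $nz_k=\Theta((n/k)^s)$, and the lower bound follows.

*Third deviation.* Let $k\ge3$. We may assume $d_k\ge3$. The $k$ nodes of largest degree contain an independent set $I$ with $|I|\ge\lceil k/2\rceil$. User $u$ adds a channel to each node of $I$.

For distinct $x,y\in I$, choose a child $x'$ of $x$ and a child $y'$ of $y$, both off the $x$–$y$ path. There are at least $(d_k-2)^2$ choices, and $(x',y')$ determines $(x,y)$. The path $x',x,u,y,y'$ is no longer than the tree path, and $p'_{x'y'}\ge z_n=\Omega(1/n)$. Hence
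$$\tfrac b2\,|I|(|I|-1)(d_k-2)^2z_n\le l\,|I|,$$
which gives the upper bound. ∎

### B. Stable trees with a prescribed exponent

Both of our constructions have a *hub* $h$, a number of *brokers*, and their *clients*. Each broker opens one channel to $h$ and at least one to each of its own clients. Nobody else opens a channel. A broker and its clients form a *branch*. Every user pays fees of at most $3a$.

Suppose that $u\ne h$ deviates and the network stays connected. We use the following notation.

- $P$ is the set of clients of $u$. It is empty if $u$ is itself a client.
- $T=V\setminus(P\cup\{u\})$. Ignoring duplicates, $T$ induces a tree.
- $W$ is the set of neighbours of $u$ in $T$ after the deviation.
- $A$ is the set of nodes of $T$ whose branch meets $W$.

**Lemma 3.** Let $x,y\in T$ with $x\notin A$ and $\sigma'_u(x,y)>0$. Then $h\in W$, the node $y$ is a client in $W$, and $\sigma'_u(x,y)\le1/2$.

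*Proof.* Write $|v|\le2$ for the distance from $h$ to $v$ in $T$. Let a shortest $x$–$y$ path enter $u$ from $w_1$ and leave it for $w_2$. Both nodes lie in $W$. Since $x\notin A$, the part from $x$ to $w_1$ passes through $h$. Comparing with the path in $T$ gives
$$|x|+|w_1|+2+\operatorname{dist}_T(w_2,y)\le|x|+|y|.$$
This forces $w_1=h$, $w_2=y$ and $|y|=2$. So only one shortest path uses $u$, and the path in $T$ is also shortest. ∎

We can now show that the whole range in Theorem 3 is attained.

**Theorem 4.** Let $0<s\le\tau\le1/2$. There is $L=L(s,\tau)$ such that, if $l\ge La$, then for every large $n$ some stable tree has
$$d_k=\Theta((n/k)^\tau)\qquad\text{for all }2\le k\le n.$$
This tree has a $2$-peripheral node.

*Proof.* Put $M=\lfloor(n-1)/4\rfloor$. For $i\le M$, broker $v_i$ has $\lambda_i=\lceil(M/i)^\tau\rceil$ clients, with one channel to each. Since $\sum_i\lambda_i\le3M$, this uses at most $n$ nodes, including the hub. The remaining nodes become brokers $v_{M+1},v_{M+2},\dots$ without clients. The degrees are as claimed, and the client of $v_M$ is $2$-peripheral.

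Branch $i$ has at most $2\sqrt{n/i}$ nodes. So any $j$ branches together have at most $4\sqrt{nj}$ nodes. In the rest of the proof, hidden constants depend only on $s$ and $\tau$.

**Demand is bounded by degree.** Let $G'$ be either $G$ or a connected network obtained by a deviation of some user $u$. In $G'-x$, every broker $v_i\notin\{x,u\}$ with $i\le M$ has degree at least $\lambda_i$. Put $Z=M\deg'(y)^{-1/\tau}$. At least $Z-1$ indices satisfy $\lambda_i>\deg'(y)$. Therefore, for every sender $x$,
$$\operatorname{rank}'(y)\ge\max\{1,Z-2\}\ge\tfrac13M\deg'(y)^{-1/\tau}.\tag{2}$$
Using $H\ge(n-1)^{1-s}$ and $s\le\tau\le1/2$, we obtain
$$p'_{xy}\le\left(\frac{3(n-1)}M\right)^{s}\frac{\deg'(y)}{n-1}\le\frac{4\deg'(y)}n.\tag{3}$$

**The hub deviates.** Suppose that $h$ opens $t\ge1$ channels. Every other user ranks it first, both before and after. So the total volume between the other users is unchanged, and $h$ already forwards all of it except the payments inside branches.

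Let $I_i$ be the volume inside branch $i$. The total degree of a branch is at most twice its size, so (3) gives $I_i\le32/i$. Call a branch *touched* if a new channel ends in it. The hub forwards no payment inside an untouched branch. Its forwarded volume thus grows by at most
$$\sum_{i\text{ touched}}I_i+\sum_{i\text{ untouched}}(I_i-I'_i).$$
The first sum is at most $32t$.

In the second sum only $i\le M$ contributes. A node of branch $i$ has degree at most $3(M/i)^\tau$, so its rank is $\Omega(i)$ by (2). At most $t$ nodes overtake it. Since $z_k-z_{k+t}\le(st/k)z_k$, we get $I_i-I'_i\le O(t/i^2)$. The revenue gain is therefore $O(bt)$, and the fee saving is at most $a$. Their sum is less than $lt$ if $L$ is large.

**Another user $u$ deviates.** To keep the network connected, a broker needs a channel to each of its clients and a channel into $T$. So $u$ opens $t\ge0$ more channels than before, and at most $t+1$ channels join $u$ to $T$. We bound the growth of three kinds of forwarded volume.

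(i) *Payments sent by $P$.* User $u$ already forwarded all of these, except those addressed to itself. The growth is at most
$$|P|z_1\le\frac{\sqrt M+1}{\sqrt{n-1}}=\frac12+o(1).$$

(ii) *Payments from $T$ to $P$.* User $u$ already forwarded all of these. The clients that now have duplicates have total degree at most $2t$, so they receive at most $8t$ by (3).

Let $y\in P$ have unchanged degree, and let $x\in T\setminus W$. No node except possibly $h$ has smaller degree in $G'-x$ than in $G-x$, and $h$ does not fall to the level of $y$. Hence $p'_{xy}\le p_{xy}$. The senders in $W$ send at most $4|W||P|/n=o(t+1)$ to such clients. The growth is thus at most $8t+o(t+1)$.

(iii) *Payments inside $T$.* By Lemma 3 and symmetry, a forwarded payment either has both ends in $A$, or has an end that is a client in $W$. The clients in $W$ send at most $t+1$. They have total degree at most $2(t+1)$, so they receive at most $8(t+1)$.

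The set $A$ has at most $4\sqrt{n(t+1)}$ nodes and total degree at most $2|A|+t+1$. By (3), the volume inside it is at most
$$\frac{4|A|\,(2|A|+t+1)}n\le132(t+1).$$

If $t\ge1$, the gain in revenue and fees is at most $O(bt)+3a$. This is less than $lt$ if $L$ is large.

If $t=0$, then $u$ is a broker that has moved its channel from $h$ to some $w\in T\setminus\{h\}$. It forwards nothing of kind (iii), so its revenue grows by at most $(1/2+o(1))b$. Its distance to every node outside $P$ and the branch of $w$ grows by at least one, and no distance falls by more than two. By (3), $u$ sends only $o(1)$ to those exceptional nodes. Its fees therefore grow by at least $(1-o(1))a$. Since $a\ge b$, the deviation is unprofitable. ∎

Duplicates never appear in these trees. The next proposition shows that the threat of using them is nevertheless what forces the heavy tail.

**Proposition 1.** Suppose that ranks count distinct neighbours instead of channels. Let $s>0$, let $l/a$ be sufficiently large, and let $n=4N+1$ be large. Then the tree with $N$ brokers and three clients per broker is stable, although $d_2=4$.

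*Proof.* We follow the previous proof, replacing (3) by two facts. First, after a deviation by $u$, a client other than $u$ has at most two neighbours. Every sender ranks it behind at least $N-2$ brokers and sends it $O(1/n)$. Second, in $G$ a sender ranks the nodes of its own branch behind the other $N-1$ brokers, and so sends them $O(1/n)$.

By the second fact, $\sum_iI_i=O(1)$, which bounds the growth for the hub, and kind (i) grows by $o(1)$. By the first fact, kind (ii) has volume $O(1)$. If $t=0$, it grows by $o(1)$, because only the single sender in $W$ can send more than before. Kind (iii) has volume $O(t+1)$, by the first fact and $|A|\le4(t+1)$. Finally, when $t=0$, symmetry shows that $u$ sends at most $1/(N-1)$ to the branch of $w$. The comparisons in the previous proof now apply unchanged. ∎

### C. Mixed equilibria for every Zipf exponent

A broker would like to make its client popular, but a client known to be popular attracts rival channels. Randomisation removes this obstacle, because rivals do not know which client will be popular.

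**Theorem 5.** For every $s>0$ there is $L=L(s)$ with the following property. If $l\ge La$ and $n$ is large and odd, then some equilibrium with fixed topology has a $2$-peripheral node and satisfies
$$\mathbb E\,n_d=\Theta(\Lambda(d))\qquad\text{for all integers }2\le d\le n/(3H).$$

*Proof.* Write $n=2N+1$ and $\delta=b/l$, and take $L\ge5$. There are $N$ brokers with one client each, so every client is $2$-peripheral. Broker $i$ opens $X_i$ channels to its client.

**The restricted game.** For now, the only choices are $X_i\in\{1,\dots,N-3\}$. Every finite symmetric game has a symmetric mixed equilibrium [9]. Let the $X_i$ be independent copies of such an equilibrium strategy $X$.

Let $\varphi(d)$ be the expected volume that a client with $d$ channels receives from users other than its broker. Neither the broker's fees nor the client's own payments depend on $d$. So the broker's payoff is $b\varphi(d)-ld$ plus a constant. Hence there is a number $\nu$ with
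$$\varphi(d)\le\nu+(d-1)/\delta,\quad\text{with equality on the support of }X.\tag{4}$$
Taking $d=1$ gives $\nu\ge0$. By symmetry, $\mathbb E\varphi(X)\le n/N\le3$. Also $\varphi\le n$. Therefore
$$\nu\le3,\qquad\Pr[X\ge2]\le\mathbb E[X-1]\le3\delta,\qquad X\le1+\delta n.\tag{5}$$

For $2\le d\le N-3$, compare a node of degree $d$ with $m$ independent branches, whose nodes have degrees $X_j$ and $X_j+1$. Let $\rho$ be three plus the number of their nodes ranked above it, and put $f_m(d)=\mathbb Ez_\rho$.

Consider a client of degree $d$ and a sender in another branch. This sender ranks the hub and the client's broker above the client, and its own branch partner below. The only further sender counted by $\varphi$ is the hub. Thus
$$\varphi(d)-1\le(2N-2)f_{N-2}(d)\le\varphi(d).\tag{6}$$
We also have, uniformly in $d$,
$$f_{N-3}(d)\le(1+O(1/N))\,f_{N-2}(d).\tag{7}$$
To see this, delete one of the $N-2$ branches at random. Given $\rho$, this changes $\rho$ with probability at most $\rho/(N-2)$. When it does, $z_\rho$ grows by a factor of at most $(\rho/(\rho-2))^s=1+O(1/\rho)$.

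**The degree distribution.** Put $Q(d)=N\Pr[X\ge d]$. Only a branch with $X_j\ge d$ can contain a node ranked above a node of degree $d+1$. Jensen's inequality gives $f_{N-2}(d+1)\ge z_{3+2Q(d)}$. With (4)–(6), this yields
$$1+Q(d)=\Omega(\Lambda(d))\qquad\text{for }1\le d\le N-4.\tag{8}$$

For the upper bound, let $e\ge2$ be in the support of $X$. Break ties by independent uniform labels in $[0,1]$, with smaller labels first. Consider a node of degree $e$ with label $\xi$. Each of the $N-2$ competing clients precedes it independently, with probability
$$\Pr[X>e]+\xi\Pr[X=e]\ge\max\{Q(e+1),\,\xi Q(e)\}/N.$$
For a binomial variable $Z$ with mean $\mu$, the Chernoff bound gives
$$\mathbb E(1+Z)^{-s}\le(1+\mu/2)^{-s}+\exp(-\mu/8)=O((1+\mu)^{-s}).$$
Apply this together with (8) at $e+1$, and recall that $\Lambda(e)^{-s}=He/n$. For some constants $c,C>0$ we get
$$(2N-2)f_{N-2}(e)\le Ce\int_0^1\max\left\{c,\ \xi\,\frac{Q(e)}{\Lambda(e)}\right\}^{-s}d\xi.$$
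By (4) and (6), the left side is at least $(e-1)/\delta-1\ge e$. By dominated convergence, the integral tends to zero as $Q(e)/\Lambda(e)\to\infty$. Hence $Q(e)=O(\Lambda(e))$.

For any $d\ge2$, either $Q(d)=0$, or $Q(d)=Q(e)$ for the first support point $e\ge d$. So $Q(d)=O(\Lambda(d))$. In the range of the theorem, $\Lambda(d)\ge1$ and $\mathbb En_d=1+Q(d)+Q(d+1)$. Together with (8), this proves the claim on the degrees.

**Stability in the full game.** From here on, hidden constants depend only on $s$. It suffices to consider pure deviations.

Every sender other than $h$ ranks its branch partner behind $N-1$ brokers, and so sends it at most $1/N$. The volume inside branches is thus at most $2$. As in Theorem 4, the hub gains at most $2b+a<l$ by opening channels.

Now let $u\ne h$ deviate. Its equilibrium utility is at least $-3a-2l$, and its revenue is at most $bn$. We may therefore assume that it opens at most $\delta n+3$ channels. By (5), all nodes except $h$ then have degree at most $2\delta n+5\le N-3$. So every other sender still ranks $h$ first.

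If $u$ is a client, let $t$ be the number of channels it opens. If $u$ is a broker, suppose that it opens $d$ channels to its client and $t+1$ channels into $T$. We then compare the deviation with the restricted strategy $d$, which is no better than the equilibrium strategy. In both cases the extra cost is $lt$, and we have $|W|\le t+1$ and $|A|\le2(t+1)$.

We use the three kinds of volume from Theorem 4. Kind (i) grows by at most $1/N$. In kind (ii), the degree of the client is unchanged, so again only senders in $W$ can send it more.

If $t=0$, a broker has moved its channel from $h$ to some $w\ne h$. Kind (ii) grows by at most $z_2\le1/2$, and kind (iii) is empty. By symmetry, $u$ sends at most $1/(N-1)$ to the branch of $w$ in expectation. Its expected fees therefore grow by at least $(1-o(1))a$, and the deviation is unprofitable.

Let $t\ge1$. Kinds (i) and (ii) grow by $O(t)$, and the nodes of $A\cup\{h\}$ send $O(t)$. By Lemma 3, the only other payments that $u$ can forward go from a node $x\in T\setminus(A\cup\{h\})$ to a client $y\in W$. They require $h\in W$, and $u$ has share at most $1/2$ in them.

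Fix such $x$ and $y$. Suppose that $y$ has $X_j$ channels from its broker and $t_y\ge1$ channels from $u$. The nodes $x$, $y$ and $u$ lie in three different branches, and no degree in the other $N-3$ branches has fallen. The hub is ranked above $y$. If $X_j=1$, so is $u$, whose degree in $G'-x$ is at least $t_y+2$. Otherwise $y$ may gain one rank, which costs a factor of at most $2^s$. Hence
$$\mathbb E[p'_{xy}\mid X_j]\le\left(1+2^s\mathbf 1_{X_j\ge2}\right)f_{N-3}(X_j+t_y).$$
Summing over $x$ and using (4)–(7), the expected volume that these senders send to $y$ is at most
$$(1+o(1))\,\mathbb E\left[\left(1+2^s\mathbf 1_{X\ge2}\right)\left(3+\frac{X-1+t_y}\delta\right)\right]\le(1+o(1))\frac{t_y}\delta+O(t_y).$$
Since $\sum_yt_y\le t$ and $b/\delta=l$, the gain in revenue and fees is at most
$$\left(\tfrac12+o(1)\right)lt+O(bt)+3a.$$
This is less than $lt$ if $L$ is large. ∎

By (4), the expected volume routed to a client in this equilibrium is exactly $\nu+(l/b)(d-1)$, where $d$ is its degree. Demand was defined through ranks alone, but competition among brokers makes it affine in the degree.

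## V. Related Work

The closest work is that of Avarikioti et al. [1], whose game we study. They give conditions under which the star is stable, and they rule out paths and large circles. They also ask about the diameter of stable networks. Their Theorem 6 bounds the length of a shortest path through a hub in terms of the reciprocal of a smallest transaction probability. For fixed parameters with $a\ge b$, our Theorem 1 gives a constant bound for the whole network.

Earlier PCN creation games [3], [4] use uniform demand, under which there is no rank to buy. The stability of complete graphs, stars and complete bipartite graphs in that setting is analysed in [3]. These games descend from the model of Fabrikant et al. [7]. Linking to the centres of a cover by balls, as in Lemma 2, is a standard deviation in that literature; see, for example, Demaine et al. [8].

The exponent $1+1/s$ is known from random growth with rank-based attachment, introduced by Fortunato, Flammini and Menczer [11] and analysed by Janssen and Prałat [12]. There it results from a prescribed linking rule, while here it results from stability in a static game. The restricted game in Theorem 5 is a variant of the symmetric all-pay auction with several prizes, studied by Barut and Kovenock [10]. Equation (4) is the usual indifference condition of such auctions.

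Power laws have also appeared in strategic models. Avin et al. [13] and Mandel and Venel [14] derive preferential attachment from sequential games. Gulyás et al. [15] obtain scale-free equilibria for players placed in the hyperbolic plane. Bilò et al. [16] observe degree distributions resembling power laws in simulations of a social network creation game. Our users are identical, move simultaneously and have no underlying geometry.

## VI. Conclusion and Future Work

When demand follows degree ranks and duplicates count towards the degree, every rank has a price. In a large stable network with a peripheral user, that price must be at least proportional to the demand for the rank. For trees, this requirement meets an opposite one at $s=1/2$, where every stable tree other than the star has exponent $3$. Proposition 1 shows that the requirement disappears if ranks count distinct neighbours.

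Three questions remain. First, do pure equilibria with a peripheral user exist for $s>1/2$? By Theorem 3 they cannot be trees, and our equilibria in this range are mixed. The range matters, because Seres et al. [6] measured an exponent of about $2.14$ for the Lightning Network. Second, our deviations may open many channels, and it would be useful to know how budgets truncate the tail. Third, one could require both endpoints to consent to a channel, so that a user must agree to be made popular.
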